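# Can Offline Reinforcement Learning Be Harmless at Every Sample Size? Monotone and Minimax-Optimal Decisions via Trajectory Exchange

Claude

*Autonomous unpublished manuscript*

## Abstract

Can an offline agent promise that, however small its dataset, it will do at least as well on average as the policies that collected the data? We show that it can, and that the promise costs only logarithmic factors in sample complexity.

For finite-horizon tabular reinforcement learning, we design an algorithm called Stitching With Antithetic Policies (SWAP). In every Markov decision process, its expected value starts at that of the logging policies and never decreases as the dataset grows. It increases strictly from the fifth trajectory on, unless all covered policies have the same value. The same algorithm attains the minimax rate $\widetilde O(\sqrt{H^3SC^*/N})$, with no burn-in term and no knowledge of the concentrability $C^*$. Each trajectory may come from a different, randomly drawn logging policy. These policies must be executable at deployment, but their action probabilities are never used.

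The main tool is an exchange of trajectory suffixes, which writes the logging behavior exactly as a mixture of a stitched policy and a compensating one.

## 1 Introduction

Zhang, Zhai and Zanette (2024) asked whether reliable offline decisions can be made from very few samples. For multi-armed bandits they gave a positive answer: their algorithm, TRUST, comes with a high-probability guarantee relative to the behavior policy even when each arm is observed once. To apply it to reinforcement learning (RL), they assume that the logging policies are accessible and treat each of them as an arm. As they point out, this reduction cannot stitch trajectories. It therefore cannot do better than the best logging policy.

Pessimistic value iteration does stitch, and it is minimax optimal (Xie et al., 2021; Li et al., 2024). On small datasets, however, its guarantee is vacuous, and pessimistic rules can be worse than leaving the logging policy in place.

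We ask for a guarantee that applies at every sample size. Let $J(N)$ be the expected value of the policy learned from $N$ trajectories, and let $V^{\log}$ be the value of the logging behavior. Call an algorithm **harmless** if $J(N)\ge V^{\log}$ for every $N$ and every environment. Call it **monotone** if $J$ is always nondecreasing.

The exact sign of $J(N)-V^{\log}$ matters most when data are scarce. If a method is applied separately to many patients or students, each with a few trajectories, its average outcome concentrates around its expectation. A small expected loss then becomes a nearly certain loss for the population.

An algorithm that ignores its data is harmless and monotone, so the question is whether these properties are compatible with efficient learning. We prove that they are. A single polynomial-time algorithm satisfies

$$
V^{\log}=J(1)\le J(2)\le J(3)\le\cdots
\qquad\text{and}\qquad
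V^*-J(N)\le \widetilde O\Big(\sqrt{H^3SC^*/N}\Big).
$$

To our knowledge, no earlier offline RL algorithm was known to be exactly harmless, or exactly monotone, with any polynomial sample complexity. The construction rests on three ideas.

- We stitch a trajectory out of a fixed budget of logged ones, and deploy a policy with *exactly the same law*, including when the budget runs out. This yields value estimates that are both bounded and unbiased.
- The pieces left over from stitching define an *antithetic policy*, whose gain cancels that of the stitched one. A candidate can thus enter a mixture with inverse-polynomial weight at zero expected cost.
- Mixture weights are updated *linearly* in the estimates, so noise cannot produce a negative drift.

## 2 Additional related work

Safe policy improvement compares the output with a baseline, up to a failure probability, an additive slack, or both (Thomas et al., 2015; Petrik et al., 2016; Laroche et al., 2019; Cheng et al., 2022). The monotonicity of conservative and trust-region policy iteration (Kakade and Langford, 2002; Schulman et al., 2015) requires sufficiently accurate on-policy advantages.

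Exact guarantees in expectation are classical for one-step problems (Lakshmivarahan and Thathachar, 1973; Schlag, 1998; Börgers et al., 2004). Recently, Bhaskara et al. (2026) studied rules that dominate a benchmark given one observation per arm. Our weight update is the replicator rule from this tradition. It is also a form of Prod (Cesa-Bianchi et al., 2007; Freeman et al., 2020).

For supervised learning, monotonicity was posed as an open problem by Viering et al. (2019) and studied by Mhammedi (2021). Pestov (2022) and Bousquet et al. (2022) constructed exactly monotone classifiers, and these are the results closest to ours. We borrow their use of growing epochs with fresh validation data. In classification, each held-out example gives a bounded unbiased score, and relabeling a classifier's outputs offsets its advantage over guessing. Neither device is available off-policy, and the suffix exchange replaces both.

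Stitching logged transitions for evaluation appears in Fonteneau et al. (2013) and Mandel et al. (2016). Rearranging path segments at a common state is a standard device for Markov chains (Diaconis and Freedman, 1980). Our planning step uses the subsampling of Li et al. (2024), and a penalty inversely proportional to the count, as Lee and Oh (2025) do for online exploration.

## 3 Data-Starved Reinforcement Learning

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The symbol $\lesssim$ hides universal constants, and $\widetilde O$ also hides logarithms.

### 3.1 Markov decision processes and logged data

An episodic Markov decision process (MDP) has $S$ states, $A$ actions, horizon $H$ and a fixed initial state $s_1$. A random initial state can be modeled by one extra step. Action $a$ in state $s$ at step $h$ produces $(r,s')\sim P_h(\cdot\mid s,a)$ with $r\in[0,1]$. We write $R(\tau)\in[0,H]$ for the return of a trajectory and $V^\pi$ for the expected return of a policy. Policies may be randomized and may use memory.

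The dataset consists of $N$ i.i.d. **records** $X_i=(\mu_i,\tau_i)$. The *logger* $\mu_i$ is a Markov policy drawn from an unknown distribution, and $\tau_i$ is one trajectory generated by it. This includes a single fixed logger. It also includes the checkpoint setting of Zhang et al. (2024), provided checkpoints are drawn independently. The baseline is $V^{\log}=\mathbb E V^{\mu_1}$, and $J(N)=\mathbb E V^{\widehat\pi_N}$ for the output $\widehat\pi_N$.

The output may call the loggers at deployment. Without such access, harmlessness is impossible. Indeed, suppose the first transition leads to one of two states at random, and the logger always plays the only rewarding action. With positive probability one state is missing from the data, and a learner without access must guess there.

Let $d_h(s,a)$ and $d_h^\pi(s,a)$ be the probabilities of visiting $(s,a)$ at step $h$ in a record and under $\pi$. We measure coverage by

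$$
\Lambda(\pi)=\sum_{h,s,a}\frac{d_h^\pi(s,a)}{d_h(s,a)}\ \ge 1,
$$

with $0/0=0$, and call $\pi$ *covered* if $\Lambda(\pi)<\infty$. For a deterministic Markov optimal policy $\pi^*$, with value $V^*$ and concentrability $C^*=\max_{h,s,a}d_h^{\pi^*}(s,a)/d_h(s,a)$, we have $\Lambda(\pi^*)\le HSC^*$.

### 3.2 A two-armed problem on which pessimism is harmful

Take $H=1$, two arms with means $r_1,r_2$, and the logger $(1/3,2/3)$. If an algorithm plays the first arm with overall probability $p$, then

$$
J(N)-V^{\log}=(r_1-r_2)(p-1/3). \tag{1}
$$

Consider the lower confidence bound rule (Rashidinejad et al., 2021), with penalty $c/\sqrt m$ for an arm seen $m$ times. Let rewards be deterministic, with $r_1-r_2=c/(4\sqrt N)$. The rule picks the more frequent, inferior arm with probability tending to one. Its expected loss relative to the logger is of order $N^{-1/2}$, as large as the minimax rate itself.

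Requiring a significance test before leaving the logger reduces the loss but does not remove it. For Bernoulli rewards, $p$ is continuous in $(r_1,r_2)$, so (1) forces a harmless algorithm to have $p=1/3$ *exactly* whenever $r_1=r_2\in(0,1)$. A test that switches to each arm with probability $\alpha>0$ on a tie has $p=1/3+\alpha/3$.

### 3.3 Can mixtures help?

In a bandit, one can meet this constraint by viewing the logger as a mixture of arms and moving its weights linearly in unbiased reward estimates.

In an MDP, this approach meets two obstacles. First, importance weights can be exponential in $H$, while replay and model-based estimates are biased when data run out. Second, if the logger is written as a mixture of deterministic policies, a good policy may have exponentially small weight even when $C^*=2$. The next section removes both obstacles with one construction.

## 4 Stitching With Antithetic Policies (SWAP)

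### 4.1 Exchanging suffixes

A **plan** $\varphi$ maps each state history $(s_1,\dots,s_h)$ to an action or to the symbol $\bot$, meaning "leave this step to a logger." Fix a plan, an integer **budget** $b\ge1$, and records $X_0,\dots,X_b$.

**Exchange.** The *lead* trajectory is initially $\tau_0$, and its *carrier* is $c=0$. For $h=1,\dots,H$, apply $\varphi$ to the first $h$ states of the lead.

1. If the result is $\bot$, move to the next step.
2. If it is an action $a$, and the lead is in state $s$, issue the *request* $(h,s,a)$. Read the unread records among $X_1,\dots,X_b$ in order, until some $\tau_i$ has $(s_h,a_h)=(s,a)$.
3. Exchange the suffixes of the lead and of $\tau_i$ that begin with the action at step $h$, and set $c=i$. If no such record remains, stop.

Let $\tau_0'$ be the final lead and $\tau_1',\dots,\tau_b'$ the other trajectories after the exchanges. Let $W\le b$ be the number of records read, and put $\ell=\mathbb EW$. Rewards have only been moved, so

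$$
\sum_{i=0}^bR(\tau_i')=\sum_{i=0}^bR(\tau_i). \tag{2}
$$

### 4.2 Decision variables

Given $b+1$ spare records, we define two policies that act in the real environment.

The **lead policy** runs the same loop on the real states, starting with $c=0$. When a request is served by a spare record $i$, it plays the requested action and sets $c=i$. At $\bot$ steps, and at every step from the first unserved request on, it takes its action from $\mu_c$.

The **antithetic policy** draws $i$ uniformly from $[b]$ and runs Exchange on the spare records $X_0,\dots,X_{i-1}$. This may end with an unserved request $(h,s,a)$ and a carrier $c$. The policy then executes $\mu_i$, with one exception. If there is such a request, and $\mu_i$ proposes $a$ in state $s$ at step $h$, the policy discards that proposal and executes $\mu_c$ from that state on.

Let $v^+$ and $v^-$ be the values of these two policies, averaged over the spare records.

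**Lemma 4.1 (Exact balance).** *Averaged over the spare records, the trajectory of the lead policy and the number of records it reads have the joint law of $(\tau_0',W)$. The trajectory of the antithetic policy has the law of $\tau_i'$, with $i$ uniform on $[b]$. Consequently,*

$$
\frac1{b+1}\,v^++\frac b{b+1}\,v^-=V^{\log}. \tag{3}
$$

We call the two policies a *pair* of *experts*. The decision variables of SWAP are mixture weights on such experts.

To evaluate a pair on a batch of $B\ge b+1$ records, run Exchange on the first $b+1$ records of each of the $B$ cyclic rotations of the batch. Let $\widehat v^+$ and $\widehat v^-$ be the averages, over rotations, of $R(\tau_0')$ and $b^{-1}\sum_{i\ge1}R(\tau_i')$.

**Lemma 4.2 (Evaluation).** *Let $\lambda\ge\max\{1,\ell\}$. The estimates $\widehat v^\pm$ lie in $[0,H]$, have means $v^\pm$, and have variances at most $16H^2\lambda/B$. The same holds for the values, as functions of the batch, of the two policies deployed on a uniformly random rotation of it.*

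Both lemmas are proved in Appendix A.

### 4.3 Updating the weights

Suppose experts $x$ have values $v_x$ and positive weights $w_x$ of total mass $|w|\le1$. In a **round**, we receive fresh unbiased estimates $\widehat v_x\in[0,U]$, possibly correlated across experts, and set

$$
w_x'=w_x\left(1+\frac{\widehat v_x-\bar v}{2U}\right),
\qquad
\bar v=\frac1{|w|}\sum_yw_y\widehat v_y. \tag{4}
$$

This preserves positivity and total mass.

**Lemma 4.3 (Mixing).**

*(a) For every function $f$, the expected change of $\sum_xw_xf(v_x)$ in one round is*

$$
\frac1{4U|w|}\sum_{x,y}w_xw_y(v_x-v_y)\big(f(v_x)-f(v_y)\big).
$$

*(b) Suppose all estimates have variance at most $\sigma^2$, and expert $y$ starts with weight at least $w_0$. For $g>0$, after $t$ rounds the expected mass of $\{x:v_x\le v_y-g\}$ is at most*

$$
w_0^{-1}\exp\left(-t\Big[\frac g{3U}-\frac{4\sigma^2}{U^2}\Big]\right).
$$

*Proof.* Part (a) follows by taking expectations in (4) and symmetrizing in $x,y$.

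For (b), put $z_x=(\widehat v_x-\bar v)/(2U)\in[-1/2,1/2]$. A round multiplies $w_x/w_y$ by $1+(z_x-z_y)/(1+z_y)$. Given the past, both $z_x-z_y$ and $z_y$ have standard deviation at most $\sigma/U$. On $[-1/2,1/2]$, the function $1/(1+z)$ is at least $2/3$ and is $4$-Lipschitz. Writing the mean of a product as the product of means plus a covariance gives, for $v_x\le v_y-g$,

$$
\mathbb E\,\frac{z_x-z_y}{1+z_y}\le-\frac g{3U}+\frac{4\sigma^2}{U^2}.
$$

Iterate, use $w_x\le w_x/w_y$, and sum over $x$. ∎

### 4.4 Choosing plans and budgets

A larger budget lets the lead follow its plan more often. It also requires larger batches, which leaves fewer rounds. The following routine balances these effects. It takes $2n$ records and a parameter $L\ge1$, where $n\ge4$ is a power of four.

Let $N_h'(s,a)$ be the visit counts in the first $n$ records, and let $\bar R$ be their average return. Set

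$$
m=m_h(s,a)=\big\lfloor (N_h'(s,a)-5L)_+/4\big\rfloor.
$$

From the other $n$ records, retain the first $m$ transitions $(r_i,s_i')$ out of each $(h,s,a)$. For each $T\in\{8L\cdot2^j:0\le j\le\log_2n\}$, start from $\widehat V_{H+1}^T=0$ and compute

$$
\widehat V_h^T(s)=\max\left\{0,\ \max_{a:\,m_h(s,a)>T}\left[\frac1m\sum_{i=1}^m\big(r_i+\widehat V_{h+1}^T(s_i')\big)-\frac{HT}m\right]\right\}. \tag{5}
$$

The plan $\varphi_T$ requests a maximizing action until it first reaches a state with $\widehat V_h^T(s)=0$. From then on it returns $\bot$.

Choose $T$ to maximize $\widehat V_1^T(s_1)-8HL/T$, and call the maximum $\Gamma$. If $\Gamma\ge\bar R$, return $\varphi_T$ with budget $b=\lceil2n/T\rceil$. Otherwise, or if some triple has fewer than $m$ transitions, return the plan that is always $\bot$, with $b=1$.

For the analysis only, define the *cost* of the resulting pair by

$$
\lambda=\max\Big\{1,\ \ell,\ \frac{L(b-1)^2}{4n}\Big\}.
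$$

We always have $b\le n/4$, $\lambda\le n$ and $b\le1+2\sqrt{n\lambda/L}$.

A **benchmark** $(V,\Lambda)$ is either $(V^\pi,\Lambda(\pi))$ for a covered policy $\pi$, or $(V^{\log},1)$.

**Lemma 4.4 (Planning).** *Let $\delta\in(0,1)$, $L\ge5\log(SAHn/\delta)$ and $\varepsilon=H\sqrt{L/n}$. With probability at least $1-\delta/n^2$, for every benchmark,*

$$
v^+\ge V+\varepsilon\big(\sqrt\lambda-62\sqrt\Lambda\big). \tag{6}
$$

The proof is in Appendix B. The positive term in (6) says that a pair that is costly to evaluate has a correspondingly high lead value. This is how SWAP adapts to unknown coverage.

### 4.5 The algorithm

Mass not yet assigned to experts is kept in a *reserve*, initially $1$. To *seed* a pair with mass $u$ means to move $u/(b+1)$ from the reserve to its lead, and $ub/(b+1)$ to its antithetic expert. Put

$$
n_k=4^k,\qquad L_k=300^2\log(SAHn_k/\delta),\qquad \rho_k=\delta\, n_{k+1}^{-3}.
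$$

Constants are not optimized. Every step below uses fresh records, and all rounds use $U=H$.

> **Algorithm 1: SWAP**
>
> **Input:** the records, in order, and $\delta\in(0,1)$.
>
> **Epoch 0.** Draw $h$ uniformly from $[H]$, and let $(s,a)$ be the state and action at step $h$ of the first record. Pair $0$ has budget $1$. Its plan requests $a$ at $(h,s)$ and is $\bot$ elsewhere. Seed it with mass $1-\rho_0$, run one round on two records, and set two spare records aside.
>
> **Epoch $k=1,2,\dots$**
> 1. Obtain pair $k$ from $2n_k$ records by Section 4.4, with $L=L_k$.
> 2. For each $B=2,4,8,\dots,n_k$, perform one *stage*. Seed each of the pairs $0,\dots,k$ with mass $(\rho_{k-1}-\rho_k)/(2k(k+1))$, and take $n_k$ records. If $B$ exceeds all budgets, split them into batches of size $B$ and run one round per batch.
> 3. Set $n_k$ spare records aside.
>
> **The policy $\Pi_k$ after epoch $k\ge0$.** At the start of each episode, draw an expert or the reserve according to the current masses. For an expert of budget $b$, cut the epoch's spare records into as many disjoint blocks of size $b+1$ as possible, and deploy the expert on a uniformly random rotation of a uniformly random block. For the reserve, execute the logger of the first spare record.
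>
> **Output.** Let $N_k$ be the number of records used through epoch $k$, so $N_0=5$, and let $\Pi_{-1}$ be the logger of the first record. For $N<5$, return $\Pi_{-1}$. For $N_k\le N<N_{k+1}$, return the episode-wise mixture $(1-\theta)\Pi_{k-1}+\theta\,\Pi_k$, where $\theta=(N-N_k+1)/(N_{k+1}-N_k)$.

The running time is polynomial in $N,S,A,H$. The loggers are never called during training.

## 5 Theoretical guarantees

### 5.1 Main result

**Theorem 5.1.** *For every MDP, every distribution of loggers and every $\delta\in(0,1)$, SWAP has the following properties.*

1. *(Harmless and monotone.)* $V^{\log}=J(1)\le J(2)\le J(3)\le\cdots$.

2. *(Strict improvement.) If some covered policy has value different from $V^{\log}$, then $J(N+1)>J(N)$ for every $N\ge4$.*

3. *(Suboptimality.) With probability at least $1-\delta$, simultaneously for all $N$ and all benchmarks $(V,\Lambda)$,*
$$
V-V^{\widehat\pi_N}\lesssim H\sqrt{\frac{\Lambda\,\log(2N)\log(2SAHN/\delta)}{N}}. \tag{7}
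$$
*The same bound holds for $V-J(N)$.*

The first two claims involve no slack and hold for every choice of $\delta$.

With the optimal policy as benchmark, (7) is $\widetilde O(\sqrt{H^3SC^*/N})$. This is optimal up to logarithms even among algorithms that need not be harmless. For $S,H\ge3$, $2\le C^*\le A$ and sufficiently small $\epsilon$, Xie et al. (2021) show that expected suboptimality $\epsilon$ requires order $H^3SC^*/\epsilon^2$ episodes, even when there is a single known logger.

With the logging behavior as benchmark, (7) also limits the loss on an individual dataset to $\widetilde O(H/\sqrt N)$ with high probability.

### 5.2 Proof of Theorem 5.1

**Claim 1.** For an expert $x$, let $v_x$ be its value averaged over spare records, as in Section 4.2. Writing $\rho$ for the current reserve, consider

$$
Y=\rho\,V^{\log}+\sum_xw_xv_x .
$$

Initially $Y=V^{\log}$. By (3), seeding leaves $Y$ unchanged, whatever the plan. Each round uses fresh records, so its estimates are conditionally unbiased by Lemma 4.2. Lemma 4.3(a) with $f(v)=v$ then shows that $Y$ is a submartingale.

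Spare records affect neither the plans nor the weights. Hence $\mathbb EV^{\Pi_k}$ equals the expectation of $Y$ at the end of epoch $k$. The sequence $(\mathbb EV^{\Pi_k})_{k\ge-1}$ therefore starts at $V^{\log}$ and is nondecreasing. The function $J$ interpolates it linearly.

**Claim 2.** Let $q_h(s)$ and $q_h(s,a)$ be the expected return of a record from step $h$ on, given $s_h=s$ and given $(s_h,a_h)=(s,a)$. Let $d_h(s)=\sum_ad_h(s,a)$. If pair $0$ uses the triple $(h,s,a)$, then Exchange gives

$$
v_0^+-V^{\log}=d_h(s)\,d_h(s,a)\big(q_h(s,a)-q_h(s)\big). \tag{8}
$$

Suppose (8) vanishes for all triples with $d_h(s,a)>0$. We show by backward induction that, for all these triples,

$$
\mathbb E_{P_h(\cdot\mid s,a)}\big[r+q_{h+1}(s')\big]=q_h(s),\qquad\text{where } q_{H+1}=0 .
$$

Assume this holds after step $h$. A record almost surely visits only such triples, so its expected return from step $h+1$, given its logger and its entire past, is $q_{h+1}(s_{h+1})$. The left side is thus $q_h(s,a)$, which equals $q_h(s)$. Telescoping now shows that every covered policy has value $q_1(s_1)=V^{\log}$.

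Under the hypothesis of Claim 2, it follows that $v_0^+\ne V^{\log}$ with positive probability. In that case $v_0^+\ne v_0^-$ by (3). Both experts keep positive weight forever, and every epoch contains a round, since the stage $B=n_k$ is never skipped. Lemma 4.3(a) gives $\mathbb EV^{\Pi_k}>\mathbb EV^{\Pi_{k-1}}$ for all $k\ge0$, which proves the claim.

**Claim 3.** Fix an epoch $k\ge1$. Write $n=n_k$, $L=L_k$, $\iota=L/300^2$ and $\varepsilon_k=H\sqrt{L_k/n_k}$. The sequence $\varepsilon_k$ is decreasing.

Condition on everything that precedes the stages of this epoch. Let $v_{\max}$ be the largest expert value. Let $\lambda=\max_{j\le k}\lambda_j$, where $\lambda_j$ is the cost of pair $j$ and $\lambda_0=1$. We first show that, with probability at least $1-2\delta/n^2$,

$$
V^{\Pi_k}\ge v_{\max}-\varepsilon_k\sqrt\lambda. \tag{9}
$$

We may assume $L\lambda\le n$, since otherwise the right side is negative. Every budget then satisfies

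$$
b+1\le2+2\sqrt{n\lambda/L}\le4\sqrt{n\lambda/L}. \tag{10}
$$

Put $\eta=H\sqrt{\iota\lambda/n}$.

*Step 1: the weights concentrate.* Let $B$ be the power of two in $[4\sqrt{n\lambda/\iota},\,8\sqrt{n\lambda/\iota})$. It is at most $n$, and it exceeds all budgets by (10), so its stage runs $n/B$ rounds. Since $2k(k+1)\le n$ and $b+1\le n/2$, seeding gives every expert weight at least $\delta n^{-5}$ at the start of this stage. Set

$$
g=\frac{192H\lambda}B+\frac{24H\iota B}n\le240\eta .
$$

Apply Lemma 4.3(b) with $\sigma^2=16H^2\lambda/B$. After the stage, the expected mass of $\mathcal B=\{x:v_x\le v_{\max}-g\}$ is at most $\delta^{-1}n^5e^{-8\iota}\le\delta n^{-3}$.

The reserve is also at most $\delta n^{-3}$. Later seeding cannot increase $\rho+\sum_{x\in\mathcal B}w_x$. Later rounds cannot increase its expectation, by Lemma 4.3(a) with a nonincreasing $f$. By Markov's inequality, this quantity is at most $2/n$ at the end of the epoch, except with probability $\delta/n^2$.

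*Step 2: the deployed values concentrate.* The deployed value of an expert $x$ with budget $b$ is an average over at least $n/(2(b+1))$ independent blocks. By Lemma 4.2, each term lies in $[0,H]$, has mean $v_x$, and has variance at most $16H^2\lambda/(b+1)$. By Bernstein's inequality (Appendix C) and (10), except with probability $e^{-3\iota}$ the deployed value is at least

$$
v_x-\sqrt{192}\,\eta-\frac{4H\iota(b+1)}n\ \ge\ v_x-30\eta .
$$

There are $2(k+1)\le n$ experts, so a union bound costs at most $\delta/n^2$. Together with Step 1,

$$
V^{\Pi_k}\ge v_{\max}-270\eta-2H/n\ge v_{\max}-300\eta,
$$

which is (9).

*Step 3: removing the cost.* Let $F=\sum_{j\ge1}\sqrt{n_j}\,\mathbf 1\{\text{(6) fails in epoch }j\}$. Suppose (6) and (9) hold in epoch $k$. Fix a benchmark, and let pair $j$ attain the maximal cost $\lambda$.

First suppose that $\sqrt\lambda>62\sqrt\Lambda$, so that $j\ge1$, and that (6) holds in epoch $j$. Since $\varepsilon_j\ge\varepsilon_k$,

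$$
v_{\max}\ge v_j^+\ge V+\varepsilon_k\big(\sqrt\lambda-62\sqrt\Lambda\big).
$$

Then (9) gives $V-V^{\Pi_k}\le62\varepsilon_k\sqrt\Lambda$.

In the remaining case, $\sqrt\lambda\le62\sqrt\Lambda+F$, because $\lambda_j\le n_j$. We then combine (9) with $v_{\max}\ge v_k^+\ge V-62\varepsilon_k\sqrt\Lambda$. In both cases,

$$
V-V^{\Pi_k}\le\varepsilon_k\big(124\sqrt\Lambda+F\big). \tag{11}
$$

Since $\sum_{k\ge1}3\delta/n_k^2\le\delta$, with probability at least $1-\delta$ the bound (11) holds for all $k$ with $F=0$. Moreover $\mathbb EF\le\sum_{j\ge1}\delta n_j^{-3/2}\le1$, so

$$
V-\mathbb EV^{\Pi_k}\le125\,\varepsilon_k\sqrt\Lambda+3H/n_k^2 .
$$

Finally, epoch $k\ge1$ uses $(2k+3)4^k$ records. If $N_k\le N<N_{k+1}$ with $k\ge2$, then $N/\log N\lesssim n_{k-1}\le n_k\le N$. Applying the last two bounds to $\Pi_{k-1}$ and $\Pi_k$ proves the claim. For the boundedly many $N<N_2$, it follows from $V\le H$. ∎

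## 6 Beyond tabular problems

When importance weights are bounded, they can replace the exchange. Any learning algorithm can then be made harmless and monotone. The following result allows arbitrary observation spaces and partial observability. For $H=1$, it covers contextual bandits with arbitrary policy classes.

**Proposition 6.1.** *Suppose there are finitely many actions, at least two, and a single known logger $\mu$ that always gives each action probability at least $\alpha>0$. Put $C=\alpha^{-H}$. For every learning algorithm with learning curve $J_0$, there is a harmless and monotone algorithm such that, for every $N\ge8$ and some $n\in[N/11,N]$ depending only on $N$,*

$$
J(N)\ge J_0(n)-23H\sqrt{C\log(n)/n}.
$$

*Proof.* Let $p^\pi$ be the product of the action probabilities of $\pi$ along a history. The function $(Cp^\mu-p^\pi)/(C-1)$ is nonnegative and is consistent under summation over the last action. Its successive ratios therefore define a policy $\pi^-$ with $V^\pi+(C-1)V^{\pi^-}=CV^\mu$. For every policy $x$, the estimate $R(\tau)p^x(\tau)/p^\mu(\tau)$ is unbiased, lies in $[0,CH]$, and has variance at most $CH^2$.

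Start with reserve $1$, executed by $\mu$. In epoch $k\ge1$, put $n=4^k$ and train $\pi$ on $n$ fresh records. Move mass $3/n$ from the reserve to $(\pi,\pi^-)$ in the ratio $1:(C-1)$. Then run $n$ rounds of (4) on single fresh records, with $U=H\max\{C,\sqrt{Cn/\log n}\}$. Output the mixture from the last completed epoch. Harmlessness and monotonicity follow as in Claim 1.

For the bound, we may assume $C\log n\le n$. Apply Lemma 4.3(b) with $y=\pi$, $w_0=1/(Cn)$ and $g=21H\sqrt{C\log(n)/n}$. The expected mass of experts with value at most $V^\pi-g$ is at most $1/n$, and the reserve is $1/n$. The expected loss relative to $\pi$ is thus at most $g+2H/n$. The epochs through $k+1$ use at most $32n/3$ records, so the last completed epoch has $n\ge N/11$. ∎

## 7 Conclusion

In tabular offline RL with executable loggers, no minimum amount of data is needed before learning becomes beneficial on average. One algorithm can improve on the logging behavior from five trajectories, keep improving as data accumulate, and converge at the minimax rate up to logarithms.

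The result has limits. The improvement from a handful of trajectories may be very small, the constants in (7) are large, and the deployed policy uses memory. The exchange also relies on Markov dynamics and on revisiting states exactly. Whether exact harmlessness is compatible with polynomial dependence on the horizon under function approximation remains open.

## A Properties of the exchange

### A.1 Proof of Lemma 4.1

At the start of step $h$ of Exchange, condition on the lead's path up to $s_h$, the number of records read, and the carrier's logger $\mu_c$. We claim that the rest of the lead is then a run of $\mu_c$ from $(h,s_h)$, and that the unread records are i.i.d. and independent of it.

This holds at $h=1$. There are three ways to continue.

- At a $\bot$ step, we reveal one more transition of the run of $\mu_c$. The claim persists by the Markov property.
- Suppose a request $(h,s,a)$ is served. The search depends only on the step-$h$ states and actions of the records it reads. Given the index and the logger of the matched record, its next reward and state have law $P_h(\cdot\mid s,a)$, and its remaining steps are a run of that logger. Later records are untouched, so the claim persists.
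- Suppose a request is not served. This event depends only on the previously unread records, so the rest of the lead remains a run of $\mu_c$.

In each case the path, the number of records read and the carrier's logger evolve with the same conditional laws as under the lead policy. This proves the first assertion.

Now fix $i$. Run Exchange on $X_0,\dots,X_{i-1}$, and condition on its unserved request, if any, and on $\mu_c$. If there is no such request, then $\tau_i'=\tau_i$.

If the request is $(h,s,a)$, the third case above shows that the rest of the lead is a run of $\mu_c$ from $(h,s)$. It is independent of $X_i$. The trajectory $\tau_i'$ equals $\tau_i$ unless $\tau_i$ matches the request, in which case its suffix is replaced by this run. This is exactly the law of the antithetic policy with index $i$.

Taking expectations in (2) gives (3). ∎

### A.2 Proof of Lemma 4.2

The ranges are immediate, and the means follow from Lemma 4.1. For the variances we use the following bound.

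Let $X_0,\dots,X_{B-1}$ be i.i.d., with indices taken modulo $B$. Suppose a fixed procedure started at $j$ reads $X_j,X_{j+1},\dots$, stops after $X_{j+W_j}$ with $W_j<B$, and returns $G_j\in[0,U]$. Then

$$
\operatorname{Var}\Big(\frac1B\sum_jG_j\Big)\le\frac{U^2(1+2\,\mathbb EW_0)}B. \tag{12}
$$

To see this, fix $1\le u<B$. The variables $G_0\mathbf 1\{W_0<u\}$ and $G_u\mathbf 1\{W_u<B-u\}$ depend on disjoint records, so they are independent. Their means are at most $\mathbb EG_0$. Hence

$$
\operatorname{Cov}(G_0,G_u)\le U^2\big[\mathbb P(W_0\ge u)+\mathbb P(W_0\ge B-u)\big].
$$

Summing over $u$ proves (12). We apply it to the four quantities in the lemma.

*The estimate $\widehat v^+$.* Take $G_j$ to be the return of the lead. The variance is at most $3H^2\lambda/B$.

*The estimate $\widehat v^-$.* By (2), $\widehat v^-=((b+1)\bar R_B-\widehat v^+)/b$, where $\bar R_B$ is the average logged return in the batch. Its standard deviation is at most $H/\sqrt B+H\sqrt{3\lambda/B}\le4H\sqrt{\lambda/B}$.

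*The deployed lead.* Attach to each $X_j$ the independent randomness for one real episode, and let $G_j$ be the return of the lead policy on rotation $j$. The deployed value is the conditional expectation of $B^{-1}\sum_jG_j$ given the records. By (12) and Lemma 4.1, its variance is at most $3H^2\lambda/B$.

*The deployed antithetic policy.* On rotation $j$, its value is

$$
\frac1b\sum_{i=1}^b\big(V^{\mu_{j+i}}+\Delta_{j,i}\big),
$$

where $\Delta_{j,i}\in[-H,H]$ is the effect of the unserved request. This effect is a function of $X_j,\dots,X_{j+i}$, and it vanishes for $i>W_j$, where $W_j$ refers to Exchange on that rotation. Apply (12) to $G_j=H+b^{-1}\sum_i\Delta_{j,i}$ with $U=2H$. The logger terms average over rotations to a mean of $B$ i.i.d. variables in $[0,H]$. The total standard deviation is at most $H/(2\sqrt B)+2H\sqrt{3\lambda/B}\le4H\sqrt{\lambda/B}$. ∎

## B Proof of Lemma 4.4

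**The good event.** Fix a triple and abbreviate $d=d_h(s,a)$. By Appendix C, except with probability $3e^{-L}$, both halves of the data contain at least $nd/2-L$ visits, and the first contains at most $2nd+L$. The second half then contains at least $m$ visits, and

$$
m\le nd/2,\qquad m+T\ge nd/8 \tag{13}
$$

for every $T$ in the grid.

Generate the second half of the data from independent infinite lists of transitions, one for each triple, with the $i$-th visit consuming the $i$-th entry. Consider (5) computed from the first $m$ entries of each list. It agrees with the actual computation whenever enough visits are available. Given the first half, $\widehat V_{h+1}^T$ is independent of the lists at step $h$.

Fix $T$. For each triple, let $Q$ and $\sigma^2$ be the mean and variance of $r+\widehat V_{h+1}^T(s')$ under $P_h(\cdot\mid s,a)$. Put

$$
p=H\min\{1,T/m\},\qquad\kappa=\frac{2L}{HT}\le\frac1{4H},
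$$

with $p=H$ when $m=0$. For $m>T$, Bernstein's inequality shows that, except with probability $2e^{-L}$, the sample average in (5) is within

$$
\sqrt{\frac{2\sigma^2L}m}+\frac{2HL}{3m}\le\frac p2+\kappa\sigma^2 \tag{14}
$$

of $Q$. Here we used $\sqrt{2\sigma^2L/m}\le p/4+\kappa\sigma^2$ and $T\ge8L$.

Hoeffding's inequality also gives $|\bar R-V^{\log}|\le\varepsilon$, except with probability $2e^{-2L}$. Over all triples and all $T$, the total failure probability is at most $9SAHn\,e^{-L}\le\delta/n^2$.

We now fix data in this good event. Expectations below are over a new episode. Define

$$
Z_h=\sum_{t<h}r_t+\widehat V_h^T(s_h)\in[0,H].
$$

Given the history and $a_h$, the increment $Z_{h+1}-Z_h$ has mean $D_h=Q-\widehat V_h^T(s_h)$ and variance $\sigma_h^2$. The subscript $h$ on $\sigma$ and $p$ indicates evaluation at $(h,s_h,a_h)$.

**The value of the plan.** Run $\varphi_T$ until its first $\bot$, and freeze $Z$ at that point. Let $V_T$ be the expected reward collected before stopping. Let $\Lambda_T$ be the expected sum of $1/d_h(s_h,a_h)$ over the steps before stopping.

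At these steps, (14) gives $D_h\ge p_h/2-\kappa\sigma_h^2$. The conditional mean of $Z_{h+1}^2-Z_h^2$ is therefore

$$
\sigma_h^2+D_h^2+2Z_hD_h\ge(1-2H\kappa)\sigma_h^2\ge\sigma_h^2/2 .
$$

Hence $\mathbb E\sum_h\sigma_h^2\le2H^2$. The final value of $Z$ is the reward collected before stopping. Summing the $D_h$ and using (13),

$$
V_T\ge\widehat V_1^T(s_1)+\frac{HT\Lambda_T}n-\frac{4HL}T. \tag{15}
$$

**Comparison with any policy.** Now run a covered policy $\pi$. At every step, $D_h\le\frac32p_h+\kappa\sigma_h^2$. This follows from (14) if $m>T$, and from $D_h\le H=p_h$ otherwise. The conditional mean of $(H-Z_{h+1})^2-(H-Z_h)^2$ is thus at least $\sigma_h^2/2-3Hp_h$, so

$$
\mathbb E\sum_h\sigma_h^2\le2H^2+6H\,\mathbb E\sum_hp_h .
$$

By (13), $p\le2HT/(m+T)\le16HT/(nd)$. Summing the $D_h$ gives

$$
V^\pi-\widehat V_1^T(s_1)\le3\,\mathbb E\sum_hp_h+\frac{4HL}T\le\frac{48HT\Lambda(\pi)}n+\frac{4HL}T. \tag{16}
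$$

Let $T_*=\frac12\sqrt{Ln/\Lambda(\pi)}$. If $T_*\ge8L$, the grid contains a point in $[T_*/2,T_*]$, and (16) yields

$$
\Gamma\ge V^\pi-60\,\varepsilon\sqrt{\Lambda(\pi)}. \tag{17}
$$

If $T_*<8L$, then $\varepsilon\sqrt{\Lambda(\pi)}>H/16$, and (17) follows from $\Gamma\ge-H$.

**The effect of the budget.** Suppose the routine returns $\varphi_T$. Give its lead policy an infinite stream of spare records. Its path before stopping is then that of $\varphi_T$. Given this path, each request reads a geometric number of records with mean $1/d_h(s_h,a_h)$, so the expected total is $\Lambda_T$.

It follows that $\ell\le\Lambda_T$, and that a budget $b$ is exceeded with probability at most $\Lambda_T/b$. Rewards are nonnegative, so $v^+\ge V_T-H\Lambda_T/b$. Using (15) and $b-1\le2n/T\le b$,

$$
v^+\ge\Gamma+H\Big(\frac{T\Lambda_T}{2n}+\frac{4L}T\Big)
\ge\Gamma+\varepsilon\max\Big\{\sqrt\ell,\ \frac{\sqrt{Ln}}T\Big\}
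\ge\Gamma+\varepsilon(\sqrt\lambda-1).
$$

If the routine instead returns the plan that is always $\bot$, then $\Gamma<\bar R$, $\lambda=1$ and $v^+=V^{\log}\ge\bar R-\varepsilon$. In both cases,

$$
v^+\ge\max\{\Gamma,\bar R\}+\varepsilon(\sqrt\lambda-2).
$$

Combining this with (17), or with $\bar R\ge V^{\log}-\varepsilon$ for the logging benchmark, and using $\Lambda\ge1$, proves (6). ∎

## C Auxiliary inequalities

We use the following standard facts.

*Bernstein and Hoeffding.* Consider the average of $m$ i.i.d. variables in $[0,H]$ with variance at most $\sigma^2$. Each one-sided deviation from the mean exceeds $\sqrt{2\sigma^2x/m}+2Hx/(3m)$ with probability at most $e^{-x}$. It exceeds $H\sqrt{x/m}$ with probability at most $e^{-2x}$.

*Binomial tails.* If $X$ is binomial with mean $y$, then each of the events $X<y/2-L$ and $X>2y+L$ has probability at most $e^{-L}$. The first follows from $\mathbb P(X<y-\sqrt{2yL})\le e^{-L}$, and the second from $\mathbb Ee^X\le e^{(e-1)y}$.
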